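# On Cutting-Plane Proofs of the Stability Number of a Random Graph

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Chvátal, Cook, and Hartmann showed that the stability number $\alpha$ of a graph with $n$ vertices can be certified, starting from the clique inequalities, by a cutting-plane proof of length at most $\binom{n}{\alpha}$. We prove that for almost all graphs this bound is best possible up to a constant factor in the exponent: the shortest proof has length $n^{\Theta(\log n)}$. More generally, the shortest proof almost surely has length $n^{\Theta(\alpha)}$ for random graphs in which the probability of nonadjacency is bounded away from one and is at least a sufficiently small negative power of $n$. Neither the coefficients nor the structure of the proof are restricted. For the same random graphs, the lower bound holds for split cuts and for unrestricted resolution.

## 1. INTRODUCTION

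Toss a fair coin for each pair of $n$ vertices to decide whether they are adjacent. An easy computation shows that the resulting graph $G$ is unlikely to have a stable set of more than $2\log_2 n$ vertices. But how long does it take to prove this for the graph that actually came up?

The proofs we have in mind start from the system

$$
\mathbf{x}(C)\le 1\quad\text{for all cliques } C \text{ of } G,\qquad \mathbf{x}\ge \mathbf{0}. \tag{1.1}
$$

A *cutting-plane proof* is a sequence of inequalities with integer left-hand sides. Each arises from a nonnegative combination of (1.1) and earlier members of the sequence by rounding down the right-hand side, and possibly weakening it. The *length* of the proof is the number of inequalities in the sequence. With $\alpha(G)$ standing for the largest size of a stable set and $\mathbf e$ for the vector of ones, Chvátal, Cook, and Hartmann (1989, Theorem 6.2) proved the following.

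THEOREM 1.1. *If $G$ has $n$ vertices, then $\mathbf{e}^T\mathbf{x}\le\alpha(G)$ has a cutting-plane proof from* (1.1) *of length at most $\binom{n}{\alpha(G)}$.*

They conjectured that no polynomial bound holds. Their evidence was a lower bound on the number of rounds of cuts, derived from properties of random graphs, and they cautioned that many rounds need not mean a long proof. We shall bound the length itself, and show that Theorem 1.1 gives the right order of the exponent for almost all graphs.

Let $G_{n,\rho}$ denote the random graph on $n$ vertices in which pairs are *nonadjacent* independently with probability $\rho$, and write

$$
k=\frac{\ln n}{\ln(1/\rho)} .
$$

THEOREM 1.2. *For every $\rho_0<1$ and every $B\ge3$ there is a positive $\eta$ with the following property. If $n^{-\eta}\le\rho\le\rho_0$, then almost surely $\alpha(G_{n,\rho})\le3k$ and every cutting-plane proof from* (1.1) *of an inequality $\mathbf e^T\mathbf x\le b$ with $b\le Bk$ has length at least $n^{\eta k}$.*

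In particular, the shortest proof of $\mathbf e^T\mathbf x\le\alpha(G)$ has length between $n^{\eta\alpha(G)/3}$ and $n^{\alpha(G)}$. This covers stability numbers ranging from a large constant to any constant multiple of $\log n$.

The argument uses little about rounding. By a *linear derivation* for $G$ we mean a sequence of linear inequalities with real coefficients, each of which either

(1) is valid for all stable sets of $G$ and has at most $n^{0.9}$ nonzero coefficients, or

(2) is satisfied by every zero-one vector that satisfies some two earlier inequalities.

THEOREM 1.3. *The constant $\eta$ in Theorem 1.2 can be chosen so that, under the same assumptions, almost surely every linear derivation of $\mathbf e^T\mathbf x\le b$ with $b\le Bk$ has length at least $n^{\eta k}$.*

Next, let $F(G,K)$ be the usual formula asserting that $G$ has a stable set of size $K$, or equivalently that its complement has a clique of size $K$. It has a variable $x_{vi}$ for each vertex $v$ and each $i=1,\dots,K$. Its clauses are

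- $\bigvee_v x_{vi}$ for all $i$;
- $\bar x_{vi}\vee\bar x_{wi}$ whenever $v\ne w$;
- $\bar x_{vi}\vee\bar x_{wj}$ whenever $i\neq j$ and $v,w$ are equal or adjacent.

THEOREM 1.4. *The constant $\eta$ in Theorem 1.2 can be chosen so that, under the same assumptions, almost surely every resolution refutation of $F(G_{n,\rho},K)$ with $K\le Bk$ has length at least $n^{\eta k}$.*

Exponential lower bounds for cutting-plane proofs of specially constructed systems were found by Pudlák (1997) and by Haken and Cook (1999). Random formulas of logarithmic width were treated by Hrubeš and Pudlák (1017), Fleming, Pankratov, Pitassi, and Robere (2022), and Sokolov (2024). Stable sets in sparse random graphs were studied, in weaker proof systems, by Chvátal (1977), Beame, Impagliazzo, and Sabharwal (2007), and Pang (2021).

In our range of densities, bounds of the form $n^{\Omega(k)}$ are known for

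(1) tree-like resolution (Beyersdorff, Galesi, and Lauria 2013),

(2) regular resolution (Atserias et al. 2021),

(3) Sherali–Adams proofs with coefficients written in unary (de Rezende, Potechin, and Risse 2023),

(4) tree-like cutting planes (de Rezende, Engström, Ghannane, and Risse 2026).

When vertices are encoded in binary, there are lower bounds for resolution (Lauria, Pudlák, Rödl, and Thapen 2017) and for cutting planes (de Rezende, Engström, Ghannane, Janett, and Riazanov 2026). These do not carry over to (1.1) or to $F(G,K)$. The question for unrestricted resolution goes back at least to Beyersdorff, Galesi, Lauria, and Razborov (2012). As far as we know, it has remained open, as has the question for unrestricted cutting planes.

Here is the plan of the proof. We divide the vertices into a large constant number of parts and choose a stable set in each. The union of these sets is too large to be stable. A *witness* against an inequality is a large family of such unions, all violating the inequality, in which only a few vertices are fixed and these are compatible with all the others. Going through the proof line by line, we discard a few of the stable sets in each part so as to destroy all witnesses. This can be done unless the witnesses against the current line are plentiful. In that case we can release most of their fixed vertices, and then construct a witness against an earlier line. The release depends on a nearly exact threshold for the existence of common neighbors in the complementary graph (Theorem 3.1).

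Several ingredients are borrowed. Discarding inputs line by line is the method of Haken and Cook (1999), Garg, Göös, Kamath, and Sokolov (2020), and Sokolov (2024). The peeling in Section 4 is the density-restoring partition of Göös, Pitassi, and Watson (2020); see also Kupavskii and Zakharov (2024). Characters of random graphs are estimated through moments and vertex covers by Ahn, Medarametla, and Potechin (2016) and by de Rezende, Potechin, and Risse (2023). Lemma 4.2 was suggested by removal lemmas such as that of Friedgut and Regev (2018).

A few words on notation. "Almost surely" means with probability tending to one. If $\nu$ is a measure on a family of sets, then $\nu[S]$ is the mass of the members that contain $S$. Inequalities between measures are pointwise. A set of vertices is *complete* to another if all edges between them are present.

## 2. A RANDOM MULTIPARTITE GRAPH

In this section and the next two we work with cliques rather than stable sets. Fix an integer $t\ge2$, and set

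$$
\lambda=6000,\qquad \varepsilon=\frac1{400\lambda^2},\qquad c=\frac{\varepsilon}{20t}.
$$

Let $N$ tend to infinity. Let the integer $s$ and the probability $p$ depend on $N$ in such a way that

$$
s\ge s_0,\qquad ts\le\frac{\varepsilon}{20000}\log_2N,\qquad p^s=N^{-\beta}\ \text{ with }\ \frac1{200}<\beta\le\frac1{100}. \tag{2.1}
$$

Here $s_0$ is a sufficiently large constant depending only on $t$. Write $r=\lfloor c^4s\rfloor$, and note that

$$
2^s\le N^{c/1000},\qquad p^{-r}\le N^{c^4}. \tag{2.2}
$$

All estimates below are for large $N$, and all $o(1)$ terms are uniform once $t$ is fixed.

Take $ts$ disjoint *blocks* of $N$ vertices each, and group them into *parts* $V_1,\dots,V_t$ of $s$ blocks each. Let $\Gamma$ be the random graph in which vertices of different blocks are adjacent independently with probability $p$; there are no edges inside blocks. Let $\Omega_j$ be the set of cliques consisting of one vertex from each block of $V_j$, and write $\Omega=\Omega_1\times\dots\times\Omega_t$.

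A *threshold set* is a set of the form

$$
\{(u_1,\dots,u_t)\in\Omega:\ h_1(u_1)+\dots+h_t(u_t)>0\},
$$

where the $h_j$ are arbitrary real functions. It is *initial* if there is a set $W$ of at most $N^{0.97}$ vertices such that, for each of its members, $u_1\cup\dots\cup u_t$ contains two nonadjacent vertices of $W$.

THEOREM 2.1. *Assume* (2.1). *Almost surely $\Gamma$ has the following property. If $T_1,\dots,T_M$ are threshold sets, each of them initial or contained in the union of two earlier ones, and if $T_M=\Omega$, then $M\ge N^{c^5s/2}$.*

This theorem will be proved in Section 5. First we isolate the properties of $\Gamma$ that are needed.

A *context* for $V_j$ is a set $Q$ of vertices such that $Q\cap V_j$ is a clique and $|Q-V_j|\le s$. The blocks of $V_j$ that miss $Q$ are *free*, and $f$ denotes their number. Write

$$
\Omega_j(Q)=\{u\in\Omega_j:\ u\supseteq Q\cap V_j\text{ and } u-Q\text{ is complete to }Q\}.
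$$

Let $\mu_Q$ be the uniform distribution on $\Omega_j(Q)$; the part $V_j$ will always be understood. If $Q$ is a clique, then $\Omega_j(Q)$ consists of those $u$ for which $u\cup Q$ is a clique. If $\mu_Q[S]>0$, then conditioning $\mu_Q$ on $u\supseteq S$ gives $\mu_{Q\cup S}$.

For vertices $v,v'$ in different blocks, let $\chi(v,v')$ equal $1/p-1$ if they are adjacent and $-1$ otherwise. Then

$$
|\chi|\le 1/p,\qquad \mathbf E\chi=0,\qquad \mathbf E|\chi|^i\le p^{-(i-1)}\quad(i\ge2).
$$

LEMMA 2.2. *Almost surely, for every $j$ and every context $Q$, the set $\Omega_j(Q)$ is nonempty and the following statements hold.*

(i) *If $S\cap Q=\varnothing$ and $\mu_Q[S]>0$, then*

$$
\mu_Q[S]=(1+o(1))\,N^{-|S|}p^{-|S||Q|-\binom{|S|}2}\le 2N^{-0.98|S|}. \tag{2.3}
$$

(ii) *If $J$ misses $V_j\cup Q$ and $Q\cup J$ is a context, then*

$$
\mu_Q(\Omega_j(Q\cup J))=(1+o(1))\,p^{f|J|}. \tag{2.4}
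$$

(iii) *Let $Y$ be a nonempty set of free blocks. For each $y$ in $Y$, let $A_y$ be a multiset of at most $s^3$ vertices outside $V_j\cup Q$. Let $u_y$ denote the vertex of $u$ in $y$, set $\psi_y(v)=\prod_{v'\in A_y}\chi(v',v)$, and let $\bar\psi_y$ be the expectation of $\psi_y(v)$ over the choice of $\Gamma$. Then*

$$
\Bigl|\mathbf E_{u\sim\mu_Q}\prod_{y\in Y}(\psi_y(u_y)-\bar\psi_y)\Bigr|\le\prod_{y\in Y}N^{-1/3}p^{-|A_y|}. \tag{2.5}
$$

*Proof.* Since $Np^{2s}\ge N^{0.98}$, Chernoff's bound shows that almost surely every set of $i\le2s$ vertices has $(1\pm N^{-1/3})Np^i$ common neighbors in every block that it misses. Choosing the vertices of $u-Q$ one at a time, we find that

$$
|\Omega_j(Q)|=(1+o(1))N^fp^{f|Q|+\binom f2}.
$$

This gives (i) and (ii).

To prove (iii), fix all the data. Expose the edges inside $V_j\cup Q$, which determine $\mu_Q$, and assume that (2.3) holds for this $Q$. The expectation $Z$ in (2.5) is a multilinear form in the variables $\psi_y(v)-\bar\psi_y$, with one variable from each block in each term. These variables are independent, have mean zero, and are bounded by $2p^{-|A_y|}$. The coefficients are probabilities $\mu_Q[S]$ with sum one, so their squares have sum at most $2N^{-0.98|Y|}$.

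Khinchine's inequality states that $\|\sum a_i\xi_i\|_m\le\sqrt m\,(\sum a_i^2)^{1/2}$ whenever $m\ge2$ and the $\xi_i$ are independent, of mean zero, and bounded by one. Applying it to one block at a time, together with Minkowski's inequality, we get

$$
\|Z\|_m\le\sqrt2\prod_{y\in Y}2\sqrt m\,N^{-0.49}p^{-|A_y|}.
$$

Take $m=(\ln N)^6$. By Markov's inequality, (2.5) fails with probability at most $2^{-m}$. There are only $\exp(O(\ln^5N))$ choices of the data. ∎

From now on, $\Gamma$ is a fixed graph with these properties.

## 3. COMMON NEIGHBORS

Fix a part $V_j$ and a context $Q$. A probability distribution $\nu$ on $\Omega_j(Q)$ will be called

- *$a$-spread* if $\nu[S]\le N^{a|S|}\mu_Q[S]$ for all $S$ disjoint from $Q$;
- *$d$-dense* if $\nu\le N^d\mu_Q$.

A random set $J$ will be called *scattered* if it always consists of at most $r$ vertices, in distinct blocks and outside $V_j\cup Q$, and if

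$$
\operatorname{Prob}(J\supseteq S)\le N^{-(\beta+c)|S|}\qquad\text{for all }S. \tag{3.1}
$$

A vertex is complete to a typical member of $\Omega_j$ with probability about $N^{-\beta}$. It will be essential that the exponent in (3.1) exceeds $\beta$ by only $c$.

THEOREM 3.1. *Let $\nu$ be $4\varepsilon$-spread and $c^3s$-dense, let $J$ be scattered, and write*

$$
\varphi(J)=p^{-f|J|}\,\nu\{u:\ u-Q\text{ is complete to }J\}.
$$

*Then $\|\varphi-1\|_{1+c}=o(1)$, the norm being taken with respect to the distribution of $J$.*

The proof requires two auxiliary results. Call the blocks outside $V_j$ *rows* and the free blocks *columns*. A *pattern* is a nonempty set $H$ of row–column pairs, called edges, that meets at most $r$ rows. With $J_x$ standing for the vertex of $J$ in row $x$, write

$$
\chi_H(J,u)=\prod_{(x,y)\in H}\chi(J_x,u_y),\qquad \varphi_H(J)=\mathbf E_{u\sim\nu}\,\chi_H(J,u).
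$$

Here $\chi_H=0$ if $J$ misses a row met by $H$. Expanding $\prod(1+\chi)$ gives

$$
\varphi-1=\sum_H\varphi_H. \tag{3.2}
$$

A *cover* of $H$ is a pair $(X,Y)$, consisting of a set of rows and a set of columns, that meets every edge. For $l=0,1,\dots$, set

$$
w_l=cs\,\lambda^{-2l-1}.
$$

Among the covers with $|Y|<w_l$, choose one, $(X_l,Y_l)$, with as few rows as possible, and write $\kappa_l=|X_l|$. The *order* of $H$ is the least positive integer $z$ such that

$$
\kappa_l\le z\lambda^l\qquad\text{whenever } w_l\ge z. \tag{3.3}
$$

Since every $\kappa_l$ is at most $r$, we have $z\le r\le w_0/\lambda$. In particular, $\kappa_0\le z$.

LEMMA 3.2. *If $H$ has order $z$, then at most $3csz$ of its edges miss $X_0$, and $|H|\le2sz$. There are at most $2^{6sz}$ patterns of order $z$.*

*Proof.* Let $L$ be the last index with $w_L\ge z$, so that $w_L<\lambda^2z$. Write $Y^*_l=Y_0\cap\dots\cap Y_l$. An edge that misses $X_0$ either lies in $X_l\times Y^*_{l-1}$ for some $l$ with $1\le l\le L$, or has its column in $Y_L^*$. The number of positions available for such edges is at most

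$$
\sum_{l=1}^Lz\lambda^lw_{l-1}+r\lambda^2z\le 2csz+csz.
$$

At most $sz$ positions meet $X_0$. This proves the first assertion.

To specify $H$, first choose the rows that it meets; there are at most $(ets/r)^r\le2^s$ choices. Since $\sum_{l\le L}z\lambda^l\le2z\sqrt s$, there are then at most $(r+1)^{2z\sqrt s}\le2^{sz}$ choices of $X_0,\dots,X_L$. There are at most $2^{s+w_0+w_1+\cdots}\le2^{2s}$ choices of the chain $Y_0^*\supseteq\dots\supseteq Y_L^*$. Finally, the edges are selected from at most $2sz$ positions. ∎

LEMMA 3.3. *Under the assumptions of Theorem 3.1, every pattern $H$ of order $z$ satisfies $\mathbf E|\varphi_H(J)|\le N^{-cz/8}$.*

*Proof.* Let $l$ be the least index with

$$
\kappa_l>(z-1)\lambda^l.
$$

This index exists and satisfies $w_l\ge z-1$. For $z\ge2$ this follows from the minimality of $z$; for $z=1$, note that $\kappa_l>0$ as soon as $w_l\le1$.

If $l=0$, let $X$ be empty and let $Y$ consist of all columns. If $l\ge1$, let $(X,Y)=(X_{l-1},Y_{l-1})$. Let $H'$ consist of the edges that miss $X$. For each set $S$ consisting of one vertex from each row of $X$, write

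$$
\pi_S=\operatorname{Prob}(J\supseteq S),\qquad
\Phi_S(u)=\mathbf E_J\bigl[\mathbf 1(J\supseteq S)\operatorname{sign}(\varphi_H(J))\,\chi_{H'}(J,u)\bigr].
$$

Then $\Phi_S$ depends only on the vertices of $u$ in the columns of $Y$, and

$$
\mathbf E|\varphi_H|\le p^{-|H-H'|}\sum_S\mathbf E_\nu|\Phi_S|. \tag{3.4}
$$

We first estimate $\mathbf E_{\mu_Q}\Phi_S^q$ for a positive even integer $q\le s$. Introduce independent copies $J^1,\dots,J^q$ of $J$. Only those outcomes contribute in which every copy contains $S$ and meets all the rows of $H'$. For such an outcome,

$$
\prod_{i=1}^q\chi_{H'}(J^i,u)=\prod_y\psi_y(u_y),
$$

where $\psi_y$ is as in Lemma 2.2, with $A_y$ consisting of the vertices $J^i_x$ such that $(x,y)\in H'$. Write $\psi_y=\bar\psi_y+(\psi_y-\bar\psi_y)$ and expand. Let $Y'$ be the set of columns in which the second summand is taken.

Call a row $x$ of $H'$ *doubled* if no vertex occurs exactly once among $J^1_x,\dots,J^q_x$, and let $X'$ be the set of doubled rows. If a column $y$ is joined to a row that is not doubled, then $\bar\psi_y=0$. Hence only covers $(X',Y')$ of $H'$ contribute. By (2.5), the contribution of such a cover is at most

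$$
\Lambda(X',Y')=N^{-|Y'|/3}\,p^{-q\deg Y'}\ \mathbf E\Bigl[\mathbf 1(\text{the doubled rows form }X')\prod_{y\notin Y'}|\bar\psi_y|\Bigr].
$$

Here $\deg Y'$ counts the edges of $H'$ that meet $Y'$, and the expectation is restricted to contributing outcomes.

For each $x$ in $X'$, specify which of $J^1_x,\dots,J^q_x$ coincide. This can be done in at most $q^q$ ways, and the number $b_x$ of distinct vertices is at most $q/2$. Exposing the copies in turn and using (3.1), we see that the specified coincidences have probability at most

$$
\prod_{x\in X'}N^{-(\beta+c)(q-b_x)}.
$$

When they occur, the moment bounds for $\chi$ give $\prod_{y\notin Y'}|\bar\psi_y|\le\prod_{x\in X'}p^{-s(q-b_x)}$. Since $p^{-s}=N^\beta$, it follows that

$$
\Lambda(X',Y')\le N^{-|Y'|/3}\,p^{-q\deg Y'}\,(qN^{-c/2})^{q|X'|}. \tag{3.5}
$$

Using only $|\bar\psi_y|\le p^{-|A_y|}$, we also have

$$
\Lambda(X',Y')\le N^{-|Y'|/3}\,p^{-q|H'|}\min\bigl\{\pi_S^q,\ (qN^{-\beta/2})^{q|X'|}\bigr\}. \tag{3.6}
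$$

The number of covers is at most $2^{r+s}\le N^{1/100}$. Now we distinguish two cases.

*Case 1: $l=0$.* Here $\kappa_0=z$ and $S=\varnothing$. Choose an even $q$ with $w_0\le qz\le2w_0$.

If $|Y'|<w_0$, then $|X'|\ge z$, and Lemma 3.2 gives $\deg Y'\le zw_0+3csz\le4csz$. Thus (3.5) is at most

$$
N^{4\beta cqz-cqz/3}\le N^{-cqz/4}.
$$

If $|Y'|\ge w_0$, then (3.5) is at most $N^{-qz/6+2\beta qz}\le N^{-cqz/4}$.

Since $\nu$ is $c^3s$-dense and $c^3s+1/100\le cw_0/8\le cqz/8$, we conclude that

$$
\mathbf E_\nu|\Phi_S|\le\bigl(N^{c^3s}\,\mathbf E_{\mu_Q}\Phi_S^q\bigr)^{1/q}\le N^{-cz/8}.
$$

*Case 2: $l\ge1$.* Write $\kappa=\kappa_l$ and $w=\max\{w_l,1\}$. By the choice of $l$,

$$
|X|\le\kappa/\lambda,\qquad \kappa_0\le z-1\le\kappa/\lambda,\qquad \kappa\ge z,\qquad w\ge z/2.
$$

Let $q$ be the least even integer with $q\ge2w/(\beta\kappa)$, and set $\zeta=w/q$. Then $q\le s$ and

$$
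\beta z/4\le\min\{w/2,\ \beta\kappa/4\}\le\zeta\le\beta\kappa/2.
$$

By Lemma 3.2, we have $|H|\le\kappa_0s+3csz\le2s\kappa/\lambda$ and also $|H|\le4sw$. It follows that

$$
p^{-|H|}\le N^{\zeta/10}. \tag{3.7}
$$

If $(X',Y')$ covers $H'$, then $(X\cup X',Y')$ covers $H$. Hence $|Y'|\ge w$ or $|X'|\ge\kappa/2$, and (3.6) yields

$$
\mathbf E_{\mu_Q}\Phi_S^q\le N^{1/100}\,p^{-q|H'|}\bigl(\pi_S^qN^{-w/3}+N^{-\beta\kappa q/5}\bigr).
$$

Since $\nu$ is $4\varepsilon$-spread and $|Y|<\lambda^2w$, the marginal of $\nu$ on the columns of $Y$ is at most $N^{w/100}$ times that of $\mu_Q$. Therefore

$$
\mathbf E_\nu|\Phi_S|\le N^{\zeta/50}\,p^{-|H'|}\bigl(\pi_SN^{-\zeta/3}+N^{-\beta\kappa/5}\bigr).
$$

The numbers $\pi_S$ have sum at most one, and there are $N^{|X|}\le N^{\beta\kappa/30}$ sets $S$. Since $\beta\kappa/6\ge\zeta/3$, inequalities (3.4) and (3.7) give

$$
\mathbf E|\varphi_H|\le2N^{\zeta/10+\zeta/50-\zeta/3}\le2N^{-\beta z/20}\le N^{-cz/8}.\qquad∎
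$$

*Proof of Theorem 3.1.* If $H$ has order $z$, then $|\varphi_H|\le p^{-|H|}\le N^{2\beta z}$. Together with Lemma 3.3, this gives $\|\varphi_H\|_{1+c}\le N^{-cz/16}$. By (3.2), Lemma 3.2, and (2.2),

$$
\|\varphi-1\|_{1+c}\le\sum_{z\ge1}2^{6sz}N^{-cz/16}=o(1).\qquad∎
$$

## 4. THREE LEMMAS

We shall use the following way of *peeling* a measure on $\Omega_j(Q)$ at level $a$. Let $\nu^\circ$ be what remains of the measure, and let $m$ be its mass. Choose a set $C$, disjoint from $Q$ and with $\mu_Q[C]>0$, that maximizes

$$
\frac{\nu^\circ[C]}{N^{a|C|}\mu_Q[C]}.
$$

Remove the restriction of $\nu^\circ$ to the cliques that contain $C$, and repeat. The removed measure is a *piece* with *core* $C$. By maximality, the normalized piece is $a$-spread on $\Omega_j(Q\cup C)$, and

$$
\text{the mass of the piece is at least }\ mN^{a|C|}\mu_Q[C]. \tag{4.1}
$$

Our first lemma says that spread survives the requirement of being complete to a scattered set.

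LEMMA 4.1. *Let $Q$ be a context with $|Q|\le2r$. Let $\nu$ be $a$-spread and $d$-dense on $\Omega_j(Q)$, where $0\le a\le3\varepsilon$ and $d\le r$, and let $J$ be scattered. Then, with probability $1-o(1)$, the support of $\nu$ carries a distribution that is $(a+c)$-spread and $(d+1)$-dense on $\Omega_j(Q\cup J)$.*

*Proof.* For a nonempty set $S$, disjoint from $Q$ and with $\nu[S]>0$, write

$$
b=|S|,\qquad A=N^{ab}\mu_Q[S],\qquad
\varphi^S(J)=p^{-f|J|}\,\nu\{u\in\Omega_j(Q\cup J):u\supseteq S\}.
$$

We claim that

$$
\mathbf E\,(\varphi^S)^{1+c}\le16\,p^{-2rb}A^c\,\nu[S]. \tag{4.2}
$$

To see this, restrict $\nu$ to $\Omega_j(Q\cup S)$ and peel it at level $a+\varepsilon$. Consider a piece with core $C$ and mass $m'$, removed when the remaining mass is $m=AN^{-x}$. Since $\nu[S]\le A$, we have $x\ge0$. By (4.1),

$$
m'\ge N^{\varepsilon|C|-x}\,N^{a|S\cup C|}\mu_Q[S\cup C].
$$

As $\nu$ is $a$-spread, this gives $|C|\le x/\varepsilon$. It also shows that the normalized piece is $(d+x)$-dense.

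If $d+x\le c^3s$, then Theorem 3.1 applies in the context $Q\cup S\cup C$. In that case the contribution of the piece to $\varphi^S$ has norm at most $2m'p^{-r(b+|C|)}$. Otherwise $x\ge c^3s/2$, and the contribution is trivially at most $m'N^{\beta r}\le m'N^{cx/2}$. In both cases its norm is at most

$$
2m'p^{-rb}N^{cx/2}\le 2m'p^{-rb}(A/m)^{c/(1+c)}.
$$

Summing over the pieces, we obtain

$$
\|\varphi^S\|_{1+c}\le2p^{-rb}\int_0^{\nu[S]}(A/m)^{c/(1+c)}\,dm\le4p^{-rb}\bigl(A^c\nu[S]\bigr)^{1/(1+c)},
$$

which proves (4.2).

Call $S$ *heavy* for $J$ if $\varphi^S(J)>N^{cb/2}A$. By (4.2) and (2.2), the expected sum of $\varphi^S(J)$ over all heavy $S$ is at most

$$
\sum_{b\ge1}16\,s^b\,p^{-2rb}N^{-c^2b/2}=o(1).
$$

Hence, with probability $1-o(1)$, this sum is at most $1/4$ and, by Theorem 3.1, $\varphi(J)\ge1/2$. For such a $J$, condition $\nu$ on the event that $u$ belongs to $\Omega_j(Q\cup J)$ and contains no heavy set. This event has probability at least $p^{f|J|}/4$, so the resulting distribution $\nu'$ satisfies

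$$
\nu'[S]\le4N^{(a+c/2)|S|}\mu_Q[S],\qquad \nu'\le4N^dp^{-f|J|}\mu_Q .
$$

The conclusion follows from (2.3) and (2.4). ∎

A *configuration* consists of a clique $R$ of $\Gamma$ and, for each $j$, a context $Q_j$ and a distribution $\nu_j$ on $\Omega_j(Q_j)$, where

$$
R\subseteq Q_j,\qquad Q_j\cap V_j=R\cap V_j .
$$

Its *box* is the product of the supports of the $\nu_j$. A *witness* is a configuration in which $|R|\le r$, every $Q_j$ equals $R$, and every $\nu_j$ is $\varepsilon$-spread.

By a *cutoff* of a random variable $\xi$ with finitely many values, we mean a number $\tau$ such that

$$
\operatorname{Prob}(\xi\ge\tau)\ge\frac1{4t},\qquad \operatorname{Prob}(\xi>\tau)\le\frac1{4t}.
$$

Such a number always exists.

The next lemma releases most of the vertices of $R$.

LEMMA 4.2. *Let $T$ be a threshold set. Consider a random witness, taking finitely many values, whose box always lies in $T$. Assume that $\mathbf E\nu_j\le N^{cr}\mu_\varnothing$ for all $j$. Then there is a configuration $(R',Q_j,\nu_j')$ whose box lies in $T$ and such that $|R'|\le r/5$ and, for all $j$,*

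(i) $|Q_j|\le r$,

(ii) *$\nu_j'$ is $(\varepsilon+2c)$-spread and $(2cr+2)$-dense,*

(iii) *the support of $\nu_j'$ lies in the support of $\mathbf E\nu_j$.*

*Proof.* Let $h_1,\dots,h_t$ define $T$, and let $\xi_j$ be the minimum of $h_j$ on the support of $\nu_j$. Thus $\xi_1+\dots+\xi_t>0$ for every outcome.

Fix $j$ for the moment. For a set $C$ of vertices, write

$$
v(C)=N^{-(1-\varepsilon)|C\cap V_j|-(\beta+c)|C-V_j|}.
$$

We divide the outcomes into *classes*. As long as the unclassified outcomes have probability at least $1/(4t)$, choose $C$ to maximize

$$
\operatorname{Prob}(\text{unclassified and }R\supseteq C)/v(C),
$$

and let the unclassified outcomes with $R\supseteq C$ form a new class. This class has probability at least $v(C)/(4t)$, and conditionally on it we have

$$
\operatorname{Prob}(R\supseteq S)\le v(S)\qquad\text{whenever }S\cap C=\varnothing. \tag{4.3}
$$

Now work within one class. Let $\tau$ be a cutoff of $\xi_j$, and let $\nu$ be the average of $\nu_j$ over the outcomes with $\xi_j\ge\tau$. This is a distribution on $\Omega_j(C)$, and $h_j\ge\tau$ on its support.

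Write $i=|C\cap V_j|$ and $i'=|C-V_j|$. By (2.3) and (2.4),

$$
\mu_\varnothing(\Omega_j(C))\le2N^{-i-\beta i'}p^{-ri}.
$$

Since $\nu\le16t^2N^{cr}\mu_\varnothing/v(C)$, it follows that

$$
\nu\le32t^2N^{cr+ci'-(\varepsilon-c^4)i}\,\mu_C .
$$

Note that $\beta$ has cancelled. As $i'\le r$, the distribution $\nu$ is $(2cr+1)$-dense. As the factor in front of $\mu_C$ cannot be smaller than one, we also have

$$
|C\cap V_j|\le\frac{3cr}{\varepsilon}\le\frac r{5t}. \tag{4.4}
$$

Next, let $S$ be a nonempty set disjoint from $C$ with $\nu[S]>0$. Sort the outcomes by $S'=R\cap S$. Using (4.3) for $S'$, and the spread of $\nu_j$ together with (2.3) for $S-S'$, we get

$$
\nu[S]\le4t\cdot2^{|S|}\cdot2N^{-(1-\varepsilon)|S|}p^{-r|S|-\binom{|S|}2}\le N^{(\varepsilon+c)|S|}\mu_C[S].
$$

Thus $\nu$ is $(\varepsilon+c)$-spread.

By (4.3), the set $J=R-(V_j\cup C)$ is scattered within the class. Lemma 4.1 therefore supplies, with conditional probability $1-o(1)$, a distribution $\nu_j'$ for the context

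$$
Q_j=(C\cap V_j)\cup(R-V_j)
$$

that satisfies (i), (ii), and (iii). If in addition $\xi_j\le\tau$, then $h_j\ge\xi_j$ on the support of $\nu'_j$.

For each $j$, the probability that an outcome is unclassified, or has $\xi_j>\tau$, or receives no $\nu_j'$ is at most $1/(2t)+o(1)$. Hence some outcome succeeds for all $j$ at once. For this outcome, let $R'$ be the union of the sets $Q_j\cap V_j$. It is a subset of the clique $R$, it is contained in every $Q_j$, and by (4.4) it has at most $r/5$ vertices. On the box of the resulting configuration we have $\sum h_j\ge\sum\xi_j>0$. ∎

The last lemma restores the spread by fixing a few new vertices.

LEMMA 4.3. *Let a configuration satisfy $|R|\le r/5$ and $|Q_j|\le r$ for all $j$, and let every $\nu_j$ be $2\varepsilon$-spread and $(2cr+3)$-dense. Then its box contains the box of a witness.*

*Proof.* We modify the configuration in $t$ steps. Each step increases every density parameter by at most one, every spread parameter by at most $c$, and the sizes of $R$ and of the contexts by at most $3r/(5t)$. Consequently the distributions remain $3\varepsilon$-spread and $(3cr-1)$-dense, the clique has at most $r$ vertices, and the contexts have at most $2r$ vertices.

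In step $i$, peel $\nu_i$ at level $\varepsilon/4$ for as long as the remaining mass is at least $1/2$. By (4.1), every core satisfies $N^{\varepsilon|C|/4}\le N^{3cr}$, and so

$$
|C|\le\frac{12cr}\varepsilon=\frac{3r}{5t}.
$$

Again by (4.1), the density parameter of every normalized piece exceeds that of $\nu_i$ by at most one.

Select a piece with probability proportional to its mass. For nonempty $S$, its core satisfies

$$
\operatorname{Prob}(C\supseteq S)\le4N^{(3\varepsilon-0.98)|S|}\le N^{-(\beta+c)|S|},
$$

by the spread of $\nu_i$ and (2.3). Hence $C-Q_j$ is scattered for every $j\ne i$, and there is a piece for which the conclusion of Lemma 4.1 holds for all these $j$.

Add its core $C$ to $R$ and to all the contexts. Since $C$ is a clique complete to $Q_i$, the new $R$ is a clique. Replace $\nu_i$ by the normalized piece, and every other $\nu_j$ by the distribution from Lemma 4.1.

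After $t$ steps, every $\nu_j$ is $(\varepsilon/4+tc)$-spread on $\Omega_j(Q_j)$. We have $\Omega_j(Q_j)\subseteq\Omega_j(R)$, and (2.3) gives $\mu_{Q_j}[S]\le2p^{-2r|S|}\mu_R[S]$. Since $\varepsilon/4+(t+1)c\le\varepsilon$, every $\nu_j$ is $\varepsilon$-spread on $\Omega_j(R)$. ∎

## 5. CUTTING-PLANE PROOFS

*Proof of Theorem 2.1.* First, no initial set contains the box of a witness. Indeed, let $W$ be the set in the definition. If $u$ is drawn from $\nu_j$, then $u-R$ meets $W$ with probability at most $2|W|N^{\varepsilon-0.98}<1$. Hence the box has a member all of whose vertices in $W$ belong to the clique $R$.

We shall go through $T_1,\dots,T_M$ in order while shrinking sets $U_j\subseteq\Omega_j$, initially equal to $\Omega_j$. Write $U=U_1\times\dots\times U_t$. We claim that, by removing at most a fraction $tN^{-cr}$ of each $\Omega_j$ at stage $i$, we can ensure that

$$
T_i\cap U\ \text{ contains the box of no witness.} \tag{5.1}
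$$

This property persists as $U$ shrinks further.

Assume that (5.1) holds for all earlier indices but fails for $i$. Then $T_i$ is not initial, so it lies in the union of two earlier sets. Consider the witnesses with boxes in $T_i\cap U$. Their vectors $(\nu_1,\dots,\nu_t)$ form a finite union of polytopes. By the minimax theorem, one of the following two cases occurs.

*Case 1: some finite mixture of these witnesses satisfies $\mathbf E\nu_j\le N^{cr}\mu_\varnothing$ for all $j$.* Lemma 4.2 provides a configuration with box in $T_i\cap U$. Under the product of its distributions $\nu'_j$, one of the two earlier sets has probability at least $1/2$. Call this set $T$, and let $h_1,\dots,h_t$ define it.

Let $\tau_j$ be a cutoff of $h_j$ under $\nu_j'$. The probability that $h_j>\tau_j$ for some $j$ is at most $1/4$. Hence some member of $T$ has $h_j\le\tau_j$ for all $j$, and so $\sum\tau_j>0$.

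Condition each $\nu_j'$ on $h_j\ge\tau_j$. The new box lies in $T\cap U$. Probabilities have grown by a factor of at most $4t$, so Lemma 4.3 applies. It yields a witness with box in $T\cap U$, a contradiction.

*Case 2: there are nonnegative functions $\theta_j$ on $\Omega_j$ such that $\sum_j\mathbf E_{\mu_\varnothing}\theta_j=1$ and $\sum_j\mathbf E_{\nu_j}\theta_j>N^{cr}$ for all these witnesses.* Remove from $U_j$ every $u$ with $\theta_j(u)>N^{cr}/t$. By Markov's inequality, at most a fraction $tN^{-cr}$ of $\Omega_j$ is removed. Each of the witnesses loses a point from one of its supports, so (5.1) now holds.

This proves the claim. If $M\le N^{cr}/(2t)$, then in the end every $U_j$ contains at least half of $\Omega_j$. The uniform distributions on the sets $U_j$, with $R=\varnothing$, then form a witness whose box lies in $T_M\cap U$. This contradicts (5.1). Hence $M>N^{cr}/(2t)\ge N^{c^5s/2}$. ∎

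To apply Theorem 2.1, we must keep the number of blocks below the small multiple of $\log N$ allowed by (2.1). We do so by letting each vertex of $\Gamma$ stand for several vertices of $G$.

*Proof of Theorem 1.3.* We may assume that $B$ is an integer. With $g$ a positive integer to be chosen, set

$$
N=\lceil n^{0.99}\rceil,\qquad p=\rho^{g^2},\qquad s=\Bigl\lfloor\frac{\ln N}{100\ln(1/p)}\Bigr\rfloor,\qquad t=200g(B+1).
$$

Since $s\le k/(100g^2)$, we have

$$
ts\le\frac{2(B+1)\ln n}{g\ln(1/\rho_0)} .
$$

As $\varepsilon$ is an absolute constant, we can choose $g$, depending only on $\rho_0$ and $B$, so that the second condition in (2.1) holds. This fixes $t$, $c$, and $s_0$.

The assumption $\rho\ge n^{-\eta}$ means that $k\ge1/\eta$. Hence, if $\eta$ is small enough, then

$$
s\ge\frac{k}{200g^2}\ge s_0,\qquad p\ge n^{-0.001}.
$$

Now all of (2.1) holds, and $gts>Bk$.

Take $\lfloor n/g\rfloor$ disjoint sets of $g$ vertices in $G=G_{n,\rho}$, and expose the edges inside them. They are stable independently, each with probability at least $p$, so almost surely at least $tsN$ of them are stable. Arrange $tsN$ of these into $ts$ blocks of size $N$. Join two sets in different blocks if $G$ has no edge between them. The resulting graph is distributed as $\Gamma$, so we may assume that the conclusion of Theorem 2.1 holds.

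Every member of $\Omega$ determines a set of $gts$ vertices of $G$. Its incidence vector is a sum of $t$ vectors, the $j$th depending only on $u_j$. Therefore the members of $\Omega$ that violate a given linear inequality form a threshold set.

Consider the threshold sets that arise in this way from a linear derivation. A zero-one vector can violate an inequality of type (1) only if it selects two adjacent vertices of $G$ in the support of that inequality. Since $n^{0.9}\le N^{0.97}$, the corresponding threshold set is initial. An inequality of type (2) gives a set contained in the union of two earlier ones. The last inequality is violated by all of $\Omega$, since $gts>b$. Hence the length of the derivation is at least

$$
N^{c^5s/2}\ge n^{\eta_1k},\qquad\text{where }\eta_1=\frac{c^5}{500g^2}. \tag{5.2}
$$

It remains to take $\eta\le\eta_1/3$. ∎

*Proof of Theorem 1.2.* The expected number of stable sets of size $m=\lceil2k+2\rceil$ is at most $(n\rho^{(m-1)/2})^m\le\rho^{m/2}\le1/n$. Thus almost surely $\alpha(G)\le3k$. A similar computation shows that almost surely all cliques have $O(\rho^{-1}\ln n)$ vertices, so every inequality in (1.1) is of type (1).

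Consider a cutting-plane proof of length $M$. By linear programming duality, each of its inequalities can be obtained by rounding a nonnegative combination of at most $n$ available inequalities. List the members of (1.1) that are used, form the combination by adding one term at a time, and then round. This gives a linear derivation of length at most $3nM$. By (5.2) and $\eta k\ge1$,

$$
M\ge n^{3\eta k-2}\ge n^{\eta k}.\qquad∎
$$

The same bound holds if the proof may use split cuts. Suppose that an inequality is valid for the current polyhedron on each side of an integer disjunction. By Farkas's lemma, on each side it follows from the inequality defining that side together with a single nonnegative combination of at most $n+1$ available inequalities. On integer points it therefore follows from these two combinations. Thus each split cut costs $O(n)$ lines of a linear derivation.

*Proof of Theorem 1.4.* Construct $\Gamma$ as in the proof of Theorem 1.3. Each member of $\Omega$ lists $gts>K$ distinct vertices of $G$, block by block, with a fixed order inside each set of $g$ vertices. Set $x_{vi}=1$ exactly when $v$ is the $i$th vertex of this list.

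Every variable depends on a single $u_j$, so the members of $\Omega$ that falsify a clause form a threshold set. A clause of $F(G,K)$ is either never falsified, or falsified only when two prescribed adjacent vertices of $G$ are listed. In both cases its set is initial. The set of a resolvent lies in the union of the sets of its premises, and the set of the empty clause is $\Omega$. Hence (5.2) applies. ∎

We have made no attempt to optimize $\eta$, and the value obtained is very small. The restriction $\rho\le\rho_0<1$ is essential to our argument, because the number of patterns in Lemma 3.2 is exponential in $s$. In particular, our results do not cover sparse random graphs, whose stability number is much larger than $\log n$.
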